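\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}[equation]{Theorem}
\newtheorem{lemma}[equation]{Lemma}
\newtheorem{proposition}[equation]{Proposition}
\newtheorem{corollary}[equation]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[equation]{Definition}
\newtheorem{example}[equation]{Example}
\newtheorem{remark}[equation]{Remark}
\newtheorem{physics}[equation]{Physics}
\newtheorem{notation}[equation]{Notation}

\newcommand{\define}[1]{\emph{\textbf{#1}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\mA}{\mathcal{A}}
\newcommand{\mB}{\mathcal{B}}
\newcommand{\mC}{\mathcal{C}}
\newcommand{\mM}{\mathcal{M}}
\newcommand{\mR}{\mathcal{R}}
\newcommand{\mS}{\mathcal{S}}
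\newcommand{\NCFP}{\mathbf{NCFinProb}}
\newcommand{\w}{\omega}
\newcommand{\la}{\lambda}
\newcommand{\ve}{\varepsilon}
\newcommand{\mix}{\mathfrak{m}}
\newcommand\blfootnote[1]{\begingroup\renewcommand\thefootnote{}\footnote{#1}\addtocounter{footnote}{-1}\endgroup}

\title{A stable functorial characterization of von~Neumann entropy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that Parzygnat's functorial characterization of the von~Neumann entropy is stable, and we find the optimal error. Suppose that a real-valued functor on finite-dimensional non-commutative probability spaces is orthogonally affine up to $\ve$, assigns zero to pure states, and is bounded or measurable on the states of $\C^2$. Then its value on any state differs from a fixed multiple of the entropy by at most $\ve$ times the Huffman code length of the spectrum. This bound is best possible for every spectrum. For $\ve=0$, we also classify the functors that arise when the condition on pure states is dropped.
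\blfootnote{\emph{2020 Mathematics Subject Classification.} 81P17, 39B82 (Primary); 46L53, 94A17 (Secondary).}
\blfootnote{\emph{Key words and phrases.} Huffman code, Hyers--Ulam stability, orthogonal affinity, quantum entropy}
\end{abstract}

\tableofcontents

\section{Introduction and outline}

Baez, Fritz, and Leinster (BFL) showed in 2011 that the loss of Shannon entropy is, up to a constant, the only continuous and convex-linear functor from finite probability spaces to the non-negative numbers~\cite{BFL}. Parzygnat found a quantum counterpart in 2020~\cite{Pa}. His functors $H$ are defined on the category $\NCFP$ of finite-dimensional $C^*$-algebras with a state, and they take values in $\B\R$, the additive group of real numbers viewed as a one-object category. Such a functor assigns a number $H_f(\w)$ to each unital $*$-homomorphism $f:\mB\to\mA$ and each state $\w$ on $\mA$. One writes $H_\mA$ for $H_f$ when $f$ is the unit map $\C\to\mA$. The functor is \emph{orthogonally affine} iff
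\begin{equation}\label{eq:OA}
H_f\big(\la\w+(1-\la)\xi\big)=\la H_f(\w)+(1-\la)H_f(\xi)
\end{equation}
whenever $\w,\xi$ have orthogonal supports and so do $\w\circ f,\xi\circ f$. Parzygnat's theorem says that if $H$ is continuous and orthogonally affine, and if every $H_\mA$ is non-negative and vanishes on pure states, then $H_f(\w)=c\big(S(\w)-S(\w\circ f)\big)$ for some $c\ge0$. Here $S$ is the von~Neumann (or Segal) entropy.

This theorem takes exact identities as its input, as do the later characterizations of Nakahira~\cite{Na} and of Bayeh and Kornell~\cite{BK}. It says nothing about a quantity that obeys~\eqref{eq:OA} only to a finite accuracy. One is led to ask, in the spirit of Hyers and Ulam~\cite{Hy}, whether such a quantity must be near a multiple of the entropy, and how near.

Two obstacles stand in the way. The first is to find the constant $c$. In~\cite{Pa,Na} it comes from the theorem of BFL, and hence from that of Faddeev~\cite{Fa}, both of which need exact equations. Under an approximate hypothesis, each mixture on each algebra suggests its own value of $c$, and the hypothesis never compares mixtures with different weights $\la$. The second obstacle is that errors accumulate. A state of rank $r$ is assembled from pure states by $r-1$ binary mixtures, and there is no bound on $r$.

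We overcome the first obstacle by reproducing any two mixtures inside one large algebra. A uniform distribution there can be split repeatedly according to either weight, after a small part of its mass has been moved. Comparing the two splittings shows that a single $c$ fits all mixtures, with no loss of accuracy at all. The second obstacle then turns into a problem of optimal coding. Our main result reads as follows.

\begin{theorem}[A stable functorial characterization of quantum entropy (Corollary~\ref{cor:two} and Proposition~\ref{prop:optimal} in body)]\label{thm:intro}
Let $\ve\ge0$ and let $H:\NCFP\to\B\R$ be a functor such that
\begin{enumerate}
\itemsep0pt
\item[(a)] the two sides of~\eqref{eq:OA} differ by at most $\ve$ whenever $\w\perp\xi$ and $(\w\circ f)\perp(\xi\circ f)$;
\item[(b)] $H_{\C^2}$ is bounded or Lebesgue measurable;
\item[(c)] every $H_\mA$ vanishes on pure states.
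\end{enumerate}
Then there is a constant $c\in\R$ such that
\[
\big|H_\mA(\w)-c\,S(\w)\big|\le\ve L(\w)\le\ve\big(S(\w)+1\big)
\]
for all finite-dimensional $C^*$-algebras $\mA$ and all states $\w$ on $\mA$. If the error in (a) is at most $\ve h(\la)$, then $\ve L(\w)$ can be replaced by $\ve S(\w)$. Neither $\ve L$ nor $\ve S$ can be lowered at any spectrum.
\end{theorem}

Here entropy is measured in bits, $h$ is the binary entropy function, and $L(\w)$ is the expected length of a Huffman code for the non-zero eigenvalues of $\w$. Since $H_f(\w)=H_\mA(\w)-H_\mB(\w\circ f)$, the theorem controls $H$ on all morphisms. The case $\ve=0$ contains Parzygnat's theorem. Continuity is reduced to a mild condition on a single algebra, and non-negativity only serves to fix the sign of $c$. The proof does not use the theorems of Faddeev or BFL.

The theorem in the body (Theorem~\ref{thm:main}) is more general. It allows any bounded function of $\la$ as the error in (a), and it does not assume (c). For $\ve=0$ it yields a classification of all orthogonally affine functors satisfying (b). It also shows that orthogonally affine functors with non-negative values on all morphisms are automatically continuous, and that Kornell's adjusted entropy gives the smallest normalized one.

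The paper is organized as follows. Section~\ref{sec:states} treats states, mixtures, and the trees that describe repeated mixing. Section~\ref{sec:functors} introduces approximate orthogonal affinity, gives examples, and extracts a uniform bound from (b). Section~\ref{sec:char} proves the main theorem, its optimality, and its consequences, and ends with a comparison to earlier work.

\section{States, mixtures, and splitting trees}\label{sec:states}

Throughout, $C^*$-algebras are non-zero and finite-dimensional, $*$-homomorphisms are unital, and logarithms are taken in base $2$. We write $\mM_m$ for the algebra of complex $m\times m$ matrices and $\mS(\mA)$ for the set of states on $\mA$. States on $\C^n$ are identified with probability vectors, the pure ones being $\delta_1,\dots,\delta_n$.

\begin{definition}[Orthogonality, spectra, and entropy]
A state $\w$ on $\mA\cong\bigoplus_{x\in X}\mM_{m_x}$ is represented by a block diagonal density matrix, whose range projection $P_\w\in\mA$ is the \define{support} of $\w$. Two states are \define{orthogonal}, written $\w\perp\xi$, iff $P_\w P_\xi=0$. Diagonalizing each block gives a \define{spectral decomposition}
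\[
\w=\sum_{i=1}^r p_i\w_i,
\]
in which the $\w_i$ are pairwise orthogonal pure states and all $p_i>0$. The probability vector $p$ is unique up to order and is called the \define{spectrum} of $\w$. The \define{entropy} of $\w$ is $S(\w):=-\sum_ip_i\log p_i$. We set $h(\la):=-\la\log\la-(1-\la)\log(1-\la)$, so that $0<h\le1$ on $(0,1)$.
\end{definition}

\begin{definition}[Orthogonal mixtures and their defects]
An \define{orthogonal mixture} on $\mA$ is a triple $(\la;\w,\xi)$ consisting of a \define{weight} $\la\in(0,1)$ and states $\w\perp\xi$ on $\mA$. The \define{defect} of a function $G:\mS(\mA)\to\R$ at this mixture is
\[
\partial G(\la;\w,\xi):=G\big(\la\w+(1-\la)\xi\big)-\la G(\w)-(1-\la)G(\xi).
\]
\end{definition}

Spectral decompositions of two orthogonal states combine into one of their mixture. Hence
\begin{equation}\label{eq:dS}
\partial S(\la;\w,\xi)=h(\la)
\end{equation}
for every orthogonal mixture. Mixtures of more than two states are built from binary ones along a tree.

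\begin{definition}[Splitting trees and their cost]
Let $p=(p_1,\dots,p_r)$ be a probability vector with positive entries. A \define{splitting tree} for $p$ is a finite rooted tree whose leaves are labelled bijectively by $1,\dots,r$ and in which each internal vertex $v$ has two children $v0$ and $v1$. The \define{mass} $w_v$ of a vertex is the sum of the $p_i$ over the leaves descending from it. For internal $v$, set $\la_v:=w_{v0}/w_v$. Given $\theta:(0,1)\to[0,\infty)$, the \define{$\theta$-cost} of $p$ is
\[
L_\theta(p):=\min\sum_{v\text{ internal}}w_v\,\theta(\la_v),
\]
where the minimum is over all splitting trees for $p$. For a state $\w$ with spectrum $p$, set $L_\theta(\w):=L_\theta(p)$.
\end{definition}

\begin{lemma}[Telescoping along a tree]\label{lem:tele}
Let $\w_1,\dots,\w_r$ be pairwise orthogonal states on $\mA$, not necessarily pure, and fix a splitting tree for $(p_1,\dots,p_r)$. For each vertex $v$, let $\w_v:=w_v^{-1}\sum p_i\w_i$, with the sum taken over the leaves descending from $v$. Then every $G:\mS(\mA)\to\R$ satisfies
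\[
G\Big(\sum_ip_i\w_i\Big)-\sum_ip_iG(\w_i)=\sum_{v\text{ internal}}w_v\,\partial G(\la_v;\w_{v0},\w_{v1}).
\]
\end{lemma}

\begin{proof}
We have $\w_{v0}\perp\w_{v1}$, and the term indexed by $v$ equals $w_vG(\w_v)-w_{v0}G(\w_{v0})-w_{v1}G(\w_{v1})$. Everything cancels in the sum except the contributions of the root and the leaves.
\end{proof}

\begin{example}[Entropy and Huffman length as costs]\label{ex:costs}
Lemma~\ref{lem:tele} with $G=S$ shows that $\sum_vw_vh(\la_v)=S(p)$ for every splitting tree. Thus $L_h=S$.

For $\theta\equiv1$, the sum $\sum_vw_v$ is the expected depth of a leaf. Hence $L:=L_1$ is the least expected length of a binary prefix code, which is attained by Huffman's code~\cite{Hu}. We call it the \define{Huffman length}. The empty word is allowed, so $L$ vanishes on pure states. A balanced tree gives $L(p)\le\lceil\log r\rceil$, and the source coding theorem gives $S\le L<S+1$~\cite[Chapter~5]{CT}.
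\end{example}

\begin{lemma}[The defect of the Huffman length]\label{lem:dL}
Every orthogonal mixture satisfies $0\le\partial L(\la;\w,\xi)\le1$.
\end{lemma}

\begin{proof}
Let $p$ and $q$ be the spectra of $\w$ and $\xi$, so that the mixture has spectrum $(\la p,(1-\la)q)$. A prefix code for the latter restricts to prefix codes for $p$ and for $q$, which gives the lower bound. Joining optimal trees for $p$ and $q$ under a new root gives the upper bound.
\end{proof}

\section{Approximately affine functors}\label{sec:functors}

We first recall the categorical setting of~\cite{Pa}, and then relax its affinity axiom.

\begin{notation}[Categories and functors]
The objects of $\NCFP$ are pairs $(\mA,\w)$ with $\w\in\mS(\mA)$. A morphism $(\mB,\xi)\to(\mA,\w)$ is a $*$-homomorphism $f:\mB\to\mA$ with $\xi=\w\circ f$, and a functor $H:\NCFP\to\B\R$ sends it to a number $H_f(\w)$. The subcategory of $\B\R$ given by the non-negative numbers is denoted by $\B\R_{\ge0}$. The functors in~\cite{Pa} are also required to be fibred. This is automatic, because every morphism of $\B\R$ is invertible and hence cartesian.
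\end{notation}

As observed in~\cite{Pa}, composing $f$ with the unit map of $\mB$ gives
\begin{equation}\label{eq:cob}
H_f(\w)=H_\mA(\w)-H_\mB(\w\circ f).
\end{equation}
Conversely, any family of functions $H_\mA:\mS(\mA)\to\R$ with $H_\C=0$ defines a functor by this formula. We will specify functors in this way.

\begin{definition}[Orthogonal affinity up to a tolerance]\label{defn:approx}
A \define{tolerance} is a bounded function $\theta:(0,1)\to[0,\infty)$. A functor $H:\NCFP\to\B\R$ is \define{$\theta$-orthogonally affine} iff
\[
|\partial H_f(\la;\w,\xi)|\le\theta(\la)
\]
for all $*$-homomorphisms $f:\mB\to\mA$ and all orthogonal mixtures $(\la;\w,\xi)$ on $\mA$ with $(\w\circ f)\perp(\xi\circ f)$. A number $\ve\ge0$ is regarded as a constant tolerance. For $\theta=0$, we call $H$ \define{orthogonally affine}.
\end{definition}

By~\eqref{eq:cob}, the inequality in this definition is the same as
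\begin{equation}\label{eq:compare}
\big|\partial H_\mA(\la;\w,\xi)-\partial H_\mB(\la;\w\circ f,\xi\circ f)\big|\le\theta(\la).
\end{equation}

\begin{physics}[The entropy of mixing]
The number $\partial H_\mA(\la;\w,\xi)$ is the entropy of mixing that $H$ attributes to two perfectly distinguishable preparations. Inequality~\eqref{eq:compare} says that an observer confined to $\mB$, who can still tell the preparations apart, finds nearly the same value. A constant tolerance $\ve$ models an absolute error. The tolerance $\ve h$ models an error proportional to the information lost in mixing.
\end{physics}

\begin{example}[Approximately affine functors need not be at bounded distance from entropy]\label{ex:KP}
The following is modelled on the quasi-linear maps of Kalton and Peck~\cite{KP}. Let $0<\ve\le2$, and let $\psi:[0,\infty)\to\R$ be continuous and piecewise linear, with $\psi(0)=0$ and slopes $1\pm\ve/2$. For a state with spectrum $p$, set $H_\mA(\w):=\sum_ip_i\,\psi(-\log p_i)$. Multiplying $p_i$ by $\la$ shifts the argument of $\psi$ by $-\log\la$, so
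\[
(1-\ve/2)\,h(\la)\le\partial H_\mA(\la;\w,\xi)\le(1+\ve/2)\,h(\la).
\]
Hence $H$ is $\ve h$-orthogonally affine. Each $H_\mA$ is continuous and non-negative, and vanishes on pure states. Now let the slope be $1+(-1)^k\ve/2$ on $[k!,(k+1)!]$. On uniform distributions, the ratio $H_\mA/S$ then accumulates at both $1+\ve/2$ and $1-\ve/2$. An error that grows linearly with $S$ is therefore unavoidable, even for functors that only see spectra.
\end{example}

\begin{definition}[Regular functors]
A functor $H:\NCFP\to\B\R$ is \define{regular} iff the function $\la\mapsto H_{\C^2}(\la,1-\la)$ is bounded or Lebesgue measurable on $(0,1)$.
\end{definition}

Functors that are continuous in the sense of~\cite{Pa} are regular. Some hypothesis of this kind is needed.

\begin{example}[Regularity cannot be omitted]
This example is due to Dar\'oczy and Maksa~\cite{DM} in the classical case. Let $d:\R\to\R$ be a non-zero derivation, that is, an additive map with $d(xy)=x\,d(y)+y\,d(x)$. For a state with spectrum $p$, set $H_\mA(\w):=\sum_id(p_i)^2/p_i$. Since $\sum_id(p_i)=d(1)=0$, expanding the squares gives
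\[
\partial H_\mA(\la;\w,\xi)=\frac{d(\la)^2}{\la}+\frac{d(1-\la)^2}{1-\la}.
\]
So $H$ is orthogonally affine, and each $H_\mA$ is non-negative and vanishes on pure states. But $H$ is non-zero and vanishes on rational spectra, so it is not a multiple of the entropy.
\end{example}

Regularity enters the proof of the main theorem only through the next lemma. The measurable case adapts an argument that goes back to Lee~\cite{Le}.

\begin{lemma}[Regular functors have uniformly bounded defects]\label{lem:bounded}
Let $\theta$ be a tolerance and let $H$ be a regular $\theta$-orthogonally affine functor. Then there is an $M<\infty$ such that $|\partial H_\mA(\la;\w,\xi)|\le M$ for all $\mA$ and all orthogonal mixtures on $\mA$.
\end{lemma}

\begin{proof}
Set $E:=\sup\theta$ and $s(\la):=\partial H_{\C^2}(\la;\delta_1,\delta_2)$. Given $\w\perp\xi$ on $\mA$, the $*$-homomorphism $\C^2\ni(z_1,z_2)\mapsto z_1P_\w+z_2(1-P_\w)$ pulls $\w$ back to $\delta_1$ and $\xi$ back to $\delta_2$. By~\eqref{eq:compare},
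\begin{equation}\label{eq:tos}
|\partial H_\mA(\la;\w,\xi)-s(\la)|\le E.
\end{equation}
It therefore suffices to bound $s$. This function differs from $H_{\C^2}(\la,1-\la)$ by an affine function of $\la$, so we may assume that it is measurable.

Applying~\eqref{eq:tos} to the mixture $(1-\la;\delta_2,\delta_1)$ gives $|s(\la)-s(1-\la)|\le E$. Next, let $x,y>0$ with $x+y<1$. Apply Lemma~\ref{lem:tele} to $H_{\C^3}$ and $(x,y,1-x-y)$ twice, once splitting off the first point and once splitting off the second. Together with~\eqref{eq:tos}, this gives
\begin{equation}\label{eq:three}
\Big|s(x)+(1-x)\,s\Big(\frac{y}{1-x}\Big)-s(y)-(1-y)\,s\Big(\frac{x}{1-y}\Big)\Big|\le4E.
\end{equation}
Choose $B$ so that $Z:=\{\la:|s(\la)|>B\}$ has measure less than $1/100$, and fix $x\in[\frac14,\frac12]$. On $[\frac18,\frac14]$, the three maps sending $y$ to $y$, to $y/(1-x)$, and to $x/(1-y)$ have derivatives at least $1$, $1$, and $\frac14$. The set of $y$ that one of them sends into $Z$ thus has measure less than $6/100<1/8$. Using any other $y\in[\frac18,\frac14]$ in~\eqref{eq:three} shows that $|s(x)|\le B':=3B+4E$.

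For $0<x<\frac14$, take $y=\frac12$ in~\eqref{eq:three}. The point $y/(1-x)$ lies in $(\frac12,\frac23)$, where $|s|\le B'+E$. Hence $|s(x)|\le\frac12|s(2x)|+2B'+5E$. Induction over the intervals $[2^{-k-1},2^{-k}]$ gives $|s|\le4B'+10E$ on $(0,\frac12]$, and so $s$ is bounded on $(0,1)$.
\end{proof}

In the quantum setting, the sign condition of BFL already implies regularity.

\begin{lemma}[Non-negative functors are regular]\label{lem:nonneg}
Let $H:\NCFP\to\B\R_{\ge0}$ be any functor, and let $\mA=\bigoplus_{x\in X}\mM_{m_x}$. Then $H_\mA$ takes a constant value $t_{\mA,x}$ on the pure states of each summand. Moreover, $H_{\C^2}$ is bounded.
\end{lemma}

\begin{proof}
If $f$ is a $*$-isomorphism, then $H_f(\w)+H_{f^{-1}}(\w\circ f)=0$, so both terms vanish. The first claim follows because inner automorphisms act transitively on the pure states of a summand. The state $(\la,1-\la)$ is the restriction to the diagonal of the pure state on $\mM_2$ given by the vector $(\sqrt\la,\sqrt{1-\la})$. By~\eqref{eq:cob}, $H_{\C^2}(\la,1-\la)$ lies between $0$ and the value of $H_{\mM_2}$ on pure states.
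\end{proof}

\section{Characterizing entropy}\label{sec:char}

This section proves Theorem~\ref{thm:main}. The first step shows that, once all defects are bounded, the defects at a single weight control the growth of a function on uniform distributions. The tree in its proof is the one used in Tunstall's variable-to-fixed length codes~\cite{Tu}. No continuity is available, so the weights of a distribution cannot simply be rounded. We instead move a small amount of mass to unused points, which makes every split exact.

\begin{lemma}[One weight controls the uniform distributions]\label{lem:key}
Fix $\la\in(0,1)$, $\kappa\in\R$, and $M\ge0$. For each $n$, let $g_n:\mS(\C^{2n})\to\R$ be a function such that
\begin{enumerate}
\itemsep0pt
\item[(i)] $g_n(\delta_i)=0$ for all $i$;
\item[(ii)] $|\partial g_n(\mu;p,q)|\le M$ for all $\mu\in(0,1)$ and all $p\perp q$;
\item[(iii)] $\partial g_n(\la;p,q)\le\kappa\,h(\la)$ for all $p\perp q$.
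\end{enumerate}
Let $u_n$ be the uniform distribution on the first $n$ of the $2n$ points. Then
\[
\limsup_{n\to\infty}\frac{g_n(u_n)}{\log n}\le\kappa .
\]
\end{lemma}

\begin{proof}
Replacing $g_n$ by $g_n-\kappa S$ and $M$ by $M+|\kappa|$, we may assume by~\eqref{eq:dS} that $\kappa=0$. Write $g=g_n$. For a vector $a\in[0,\infty)^{2n}$, let $|a|$ be the sum of its entries, and extend $g$ by $g(a):=|a|\,g(a/|a|)$ and $g(0):=0$. Condition (ii) becomes
\begin{equation}\label{eq:quasi}
|g(a+b)-g(a)-g(b)|\le M\big(|a|+|b|\big)
\end{equation}
for $a$ and $b$ with disjoint supports. By (i), (ii), and Lemma~\ref{lem:tele} applied to a balanced tree,
\begin{equation}\label{eq:crude}
|g(a)|\le M\,|a|\,\lceil\log r\rceil\qquad\text{if $a$ has at most $r$ non-zero entries.}
\end{equation}

Set $\nu:=\min\{\la,1-\la\}$, and fix integers $m\ge1/\nu$ and $n>m$. Grow a tree from a root of mass $1$ as follows. Whenever a leaf has mass $w>m/n$, give it two children, of masses $\la w$ and $(1-\la)w$ in this order. The process stops, since masses at depth $k$ are at most $(1-\nu)^k$. The masses $w_1,\dots,w_N$ of the final leaves sum to $1$ and satisfy $\nu m/n<w_j\le m/n$. In particular,
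\[
N\le\frac{n}{\nu m}\le n.
\]

Put $k_j:=\lceil nw_j\rceil-1$ and $r_j:=w_j-k_j/n$. Then $0\le k_j\le m-1$, $\sum_jk_j<n$, and $0<r_j\le1/n$. Choose disjoint sets $I_1,\dots,I_N\subseteq\{1,\dots,n\}$ with $|I_j|=k_j$, and define
\[
y_j:=\frac1n\sum_{i\in I_j}\delta_i+r_j\,\delta_{n+j},\qquad y:=\sum_{j=1}^Ny_j.
\]
The vectors $y_j$ have disjoint supports, each of size at most $m$, and $|y_j|=w_j$. Apply Lemma~\ref{lem:tele} to the states $y_j/w_j$ and the tree just grown, in which $\la_v=\la$ at every internal vertex. By (iii) and~\eqref{eq:crude},
\begin{equation}\label{eq:gy}
g(y)\le\sum_{j=1}^Ng(y_j)\le M\lceil\log m\rceil .
\end{equation}

It remains to compare $y$ with $u_n$. Their common part is $a:=\frac1n\sum_j\sum_{i\in I_j}\delta_i$. Write $u_n=a+b$ and $y=a+b'$. Each of $b$ and $b'$ has support disjoint from that of $a$ and has at most $n$ non-zero entries. Furthermore,
\[
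|b|=1-|a|=|b'|=\sum_jr_j\le\frac Nn\le\frac1{\nu m}.
\]
Using~\eqref{eq:quasi} twice, followed by~\eqref{eq:crude} and~\eqref{eq:gy}, we obtain
\[
g(u_n)\le g(y)+g(b)-g(b')+2M\le M\lceil\log m\rceil+\frac{2M\lceil\log n\rceil}{\nu m}+2M.
\]
Hence $\limsup_n g_n(u_n)/\log n\le2M/(\nu m)$. Since $m$ can be taken arbitrarily large, the claim follows.
\end{proof}

Now let $H$ be $\theta$-orthogonally affine, and let $\mix=(\la;\w,\xi)$ be an orthogonal mixture on $\mA$. The constants $c$ for which $|\partial H_\mA(\mix)-c\,h(\la)|\le\theta(\la)$ form the closed interval with endpoints
\[
c_\pm(\mix):=\frac{\partial H_\mA(\mix)\pm\theta(\la)}{h(\la)}.
\]
The next proposition shows that any two of these intervals meet.

\begin{proposition}[Any two mixtures admit a common constant]\label{prop:pair}
Let $\theta$ be a tolerance and let $H$ be a regular $\theta$-orthogonally affine functor. Let $\mix=(\la;\w,\xi)$ and $\mix'=(\la';\w',\xi')$ be orthogonal mixtures on $\mA$ and $\mA'$, respectively. Then
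\[
c_-(\mix)\le c_+(\mix').
\]
If, for all $\mB$, the function $H_\mB$ is non-negative and vanishes on pure states, then also $c_+(\mix')\ge0$.
\end{proposition}

\begin{proof}
Set
\[
\mR:=\mA\otimes\mA\otimes\mA'\otimes\mA',\qquad\tau:=\w\otimes\xi\otimes\w'\otimes\xi',\qquad\mC_n:=\C^{2n}\otimes\mR,
\]
and let $\iota_1,\dots,\iota_4$ be the inclusions of the four tensor factors into $\mR$. For $p\in\mS(\C^{2n})$, define
\[
g_n(p):=H_{\mC_n}(p\otimes\tau)-\sum_{i=1}^{2n}p_i\,H_{\mC_n}(\delta_i\otimes\tau).
\]
Then $g_n(\delta_i)=0$. If $p\perp q$, then $(p\otimes\tau)\perp(q\otimes\tau)$. The subtracted sum is affine in $p$, so
\[
\partial g_n(\mu;p,q)=\partial H_{\mC_n}(\mu;p\otimes\tau,q\otimes\tau)\qquad\forall\;\mu\in(0,1).
\]
By Lemma~\ref{lem:bounded}, these defects are bounded by a constant $M$ that does not depend on $n$.

Fix $p\perp q$, and let $e\in\C^{2n}$ be the support projection of $p$. Consider the maps $f:\mA\to\mC_n$ and $f':\mA'\to\mC_n$ given by
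\[
f(A):=e\otimes\iota_1(A)+(1-e)\otimes\iota_2(A),\qquad f'(A'):=e\otimes\iota_3(A')+(1-e)\otimes\iota_4(A').
\]
Both are unital $*$-homomorphisms, because $e\otimes1$ is a central projection. The map $f$ pulls $p\otimes\tau$ back to $\w$ and $q\otimes\tau$ back to $\xi$. Likewise, $f'$ pulls these states back to $\w'$ and $\xi'$. Applying~\eqref{eq:compare} to $f$ with weight $\la$, and to $f'$ with weight $\la'$, gives
\[
\partial g_n(\la;p,q)\ge c_-(\mix)\,h(\la)\qquad\text{and}\qquad\partial g_n(\la';p,q)\le c_+(\mix')\,h(\la').
\]
These inequalities hold for all $n$ and all $p\perp q$. Lemma~\ref{lem:key}, applied to $-g_n$ with weight $\la$ and to $g_n$ with weight $\la'$, now yields
\begin{equation}\label{eq:sandwich}
c_-(\mix)\le\liminf_{n\to\infty}\frac{g_n(u_n)}{\log n}\le\limsup_{n\to\infty}\frac{g_n(u_n)}{\log n}\le c_+(\mix').
\end{equation}

Finally, suppose that every $H_\mB$ is non-negative and vanishes on pure states. The state $\delta_i\otimes\tau$ has the same spectrum as $\tau$, so $H_{\mC_n}(\delta_i\otimes\tau)\le ML(\tau)$ by Lemma~\ref{lem:tele}. Thus $g_n(u_n)\ge-ML(\tau)$ for all $n$, and~\eqref{eq:sandwich} gives $c_+(\mix')\ge0$.
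\end{proof}

\begin{theorem}[A stable functorial characterization of quantum entropy]\label{thm:main}
Let $\theta$ be a tolerance and let $H:\NCFP\to\B\R$ be a regular $\theta$-orthogonally affine functor. Then there is a constant $c\in\R$ such that the following hold on every $C^*$-algebra $\mA$.
\begin{enumerate}
\item Every orthogonal mixture satisfies
\[
\big|\partial H_\mA(\la;\w,\xi)-c\,h(\la)\big|\le\theta(\la).
\]
\item Every state $\w$ and every spectral decomposition $\w=\sum_ip_i\w_i$ satisfy
\[
\Big|H_\mA(\w)-c\,S(\w)-\sum_ip_iH_\mA(\w_i)\Big|\le L_\theta(\w).
\]
\end{enumerate}
If every $H_\mA$ is non-negative and vanishes on pure states, then one can take $c\ge0$.
\end{theorem}

\begin{proof}
Let $c$ be the infimum of $c_+(\mix')$ over all orthogonal mixtures $\mix'$ on all algebras. By Proposition~\ref{prop:pair}, $c_-(\mix)\le c\le c_+(\mix)$ for every $\mix$. Hence $c$ is finite and the first item holds. The same proposition gives the claim about the sign of $c$.

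Set $G:=H_\mA-cS$. The first item and~\eqref{eq:dS} give $|\partial G(\la;\w,\xi)|\le\theta(\la)$ for all orthogonal mixtures, and $G$ agrees with $H_\mA$ on pure states. The second item follows from Lemma~\ref{lem:tele}, applied to $G$ and a splitting tree of least $\theta$-cost.
\end{proof}

The first item has a converse up to a factor of two: by~\eqref{eq:compare}, any functor that satisfies it is $2\theta$-orthogonally affine.

\begin{corollary}[Absolute and relative errors]\label{cor:two}
Let $\ve\ge0$, and let $H$ be a regular functor such that every $H_\mA$ vanishes on pure states.
\begin{enumerate}
\item If $H$ is $\ve$-orthogonally affine, then there is a $c\in\R$ such that, for all $\mA$ and $\w\in\mS(\mA)$,
\[
|H_\mA(\w)-c\,S(\w)|\le\ve L(\w)\le\ve\big(S(\w)+1\big).
\]
\item If $H$ is $\ve h$-orthogonally affine, then there is a $c\in\R$ such that, for all $\mA$ and $\w\in\mS(\mA)$,
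\[
|H_\mA(\w)-c\,S(\w)|\le\ve S(\w).
\]
\end{enumerate}
In particular, if $H$ is orthogonally affine, then $H_f(\w)=c\big(S(\w)-S(\w\circ f)\big)$ for all $f$ and $\w$.
\end{corollary}

\begin{proof}
Combine Theorem~\ref{thm:main} with Example~\ref{ex:costs} and~\eqref{eq:cob}.
\end{proof}

Both estimates are optimal. In each case, one functor shows this for all spectra at once.

\begin{proposition}[The bounds cannot be lowered at any spectrum]\label{prop:optimal}
Let $\ve>0$, and let $(\Lambda,\theta)$ be either $(L,\ve)$ or $(S,\ve h)$. There is a regular $\theta$-orthogonally affine functor $H$, with every $H_\mA$ vanishing on pure states, that has the following property. For every $c\in\R$ and every probability vector $p$ with positive entries, some state $\w$ on a matrix algebra $\mA$ has spectrum $p$ and satisfies
\[
|H_\mA(\w)-c\,S(\w)|\ge\ve\Lambda(\w).
\]
If $\Lambda=S$ and $\ve\le1$, then every $H_\mA$ is also continuous and non-negative.
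\end{proposition}

\begin{proof}
Set $\sigma_\mA:=1$ if $\mA\cong\mM_{2^k}$ for some $k\ge1$, set $\sigma_\mA:=-1$ if $\mA\cong\mM_{3^k}$ for some $k\ge1$, and set $\sigma_\mA:=0$ otherwise. Define
\[
H_\mA:=S+\ve\,\sigma_\mA\Lambda .
\]
These functions vanish on pure states, and $H_{\C^2}=S$. The last sentence of the statement is also clear.

A unital $*$-homomorphism $\mM_a\to\mM_b$ exists only if $a$ divides $b$. Hence $\sigma_\mA\sigma_\mB\ge0$ whenever there is a $*$-homomorphism $\mB\to\mA$. By~\eqref{eq:dS} and Lemma~\ref{lem:dL}, the defects of $\ve\Lambda$ at weight $\la$ lie in $[0,\theta(\la)]$. So the two defects in~\eqref{eq:compare} both lie in $h(\la)+[0,\theta(\la)]$ or both lie in $h(\la)-[0,\theta(\la)]$. Thus $H$ is $\theta$-orthogonally affine.

For large $k$, both $\mM_{2^k}$ and $\mM_{3^k}$ carry a state with spectrum $p$. On these two states, $H_\mA-cS$ takes the values $(1-c)S(p)\pm\ve\Lambda(p)$. At least one of them has absolute value $\ve\Lambda(p)$ or more.
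\end{proof}

We now turn to exact affinity, with no assumption on pure states. A \define{frame function} on $\mM_m$ is a real function on its pure states whose sum over an orthonormal basis of $\C^m$ is independent of the basis. Gleason's theorem~\cite{Gl} says that for $m\ge3$, a non-negative frame function has the form $\w\mapsto\w(T)$ with $T$ self-adjoint. Adding a constant extends this to bounded frame functions.

\begin{corollary}[All regular orthogonally affine functors]\label{cor:class}
A functor $H:\NCFP\to\B\R$ is regular and orthogonally affine if and only if there are a constant $c\in\R$ and functions $Q_\mA$ on the pure states of each $\mA$ such that $Q_\C=0$, each $Q_\mA$ is a frame function on every matrix summand of $\mA$, and
\[
H_\mA(\w)=c\,S(\w)+\sum_ip_i\,Q_\mA(\w_i)
\]
for all spectral decompositions $\w=\sum_ip_i\w_i$. Every such choice of $c$ and $(Q_\mA)$ occurs. If $Q_\mA$ is bounded and $\mA$ has no summand $\mM_2$, then there is a self-adjoint $T_\mA\in\mA$ with
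\[
H_\mA(\w)=c\,S(\w)+\w(T_\mA)\qquad\forall\;\w\in\mS(\mA).
\]
\end{corollary}

\begin{proof}
If $H$ is regular and orthogonally affine, the formula is Theorem~\ref{thm:main} with $\theta=0$, where $Q_\mA$ is the restriction of $H_\mA$ to pure states. Applying it to all spectral decompositions of the normalized trace on a summand shows that $Q_\mA$ is a frame function there.

Conversely, let $c$ and $(Q_\mA)$ be given. The sum of a frame function over an orthonormal basis of a subspace depends only on the subspace, as one sees by adjoining a fixed basis of the orthogonal complement. Hence the formula does not depend on the spectral decomposition, and it defines a functor. All its defects at weight $\la$ equal $c\,h(\la)$, and $H_{\C^2}$ is continuous. The last claim follows from Gleason's theorem on each summand, the case of $\mM_1$ being trivial.
\end{proof}

\begin{physics}[Free energy]
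For $c\ne0$, the function $\w\mapsto c\,S(\w)+\w(T_\mA)$ is proportional to a non-equilibrium free energy with Hamiltonian proportional to $T_\mA$. Under the hypotheses of the last claim in Corollary~\ref{cor:class}, the only role of Parzygnat's axiom on pure states is thus to switch off the Hamiltonian. The qubit is a real exception, since every odd function on the Bloch sphere is a frame function.
\end{physics}

For $\mA=\bigoplus_{x\in X}\mM_{m_x}$, let $1_x$ be the unit of the summand indexed by $x$. Kornell's \define{adjusted entropy} is
\[
\widetilde S(\w):=S(\w)+\sum_{x\in X}\w(1_x)\log m_x .
\]
It satisfies $\widetilde S(\w\circ f)\le\widetilde S(\w)$ for every $*$-homomorphism $f$~\cite[Theorem~1.1]{Ko}. Bayeh and Kornell proved that it is the least monotonic quantum entropy, under axioms that include tensor additivity and a grouping rule in which the Shannon entropy appears explicitly~\cite{BK}. They also remark on the lack of a comparably simple categorical axiomatization. The following version of their minimality result needs neither of these two axioms, nor any regularity.

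\begin{corollary}[Non-negative orthogonally affine functors]\label{cor:adjusted}
Let $H:\NCFP\to\B\R_{\ge0}$ be an orthogonally affine functor, and set $c:=H_{\C^2}(\frac12,\frac12)$. Then, for each $\mA=\bigoplus_{x\in X}\mM_{m_x}$, there are numbers $t_{\mA,x}\ge c\log m_x$ such that
\[
H_\mA(\w)=c\,S(\w)+\sum_{x\in X}\w(1_x)\,t_{\mA,x}\qquad\forall\;\w\in\mS(\mA).
\]
In particular, $H$ is continuous. Among such functors with $c=1$, the one given by $\widetilde S$ has the smallest value $H_\mA(\w)$ at every state.
\end{corollary}

\begin{proof}
Lemma~\ref{lem:nonneg} and Corollary~\ref{cor:class} give the formula for some constant $c$. If $\mB$ is commutative, a pure state $\delta$ on $\mB$ is itself a $*$-homomorphism $\mB\to\C$, and $H$ sends it to $-H_\mB(\delta)$ by~\eqref{eq:cob}. Non-negativity forces $H_\mB(\delta)=0$. Hence $H_\mB=cS$, which identifies $c$ as $H_{\C^2}(\frac12,\frac12)$.

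Let $f:\mB\to\mA$ be the inclusion of the diagonal matrices, and let $\w$ be the pure state given by the vector $m_x^{-1/2}(1,\dots,1)$ in the summand $x$. Then $0\le H_f(\w)=t_{\mA,x}-c\log m_x$. Finally, $\widetilde S$ differs from $S$ by an affine function on each algebra, so it defines an orthogonally affine functor with $c=1$. This functor is non-negative by the inequality quoted above.
\end{proof}

\begin{remark}[Approximate functors and smaller categories]
Functoriality may also be approximate. Suppose that the numbers $H_f(\w)$ satisfy the inequality in Definition~\ref{defn:approx} but are additive under composition only up to $\eta$. Then $H'_f(\w):=H_\mA(\w)-H_\mB(\w\circ f)$ is a functor within $\eta$ of $H$, and it is $(\theta+2\eta)$-orthogonally affine. Theorem~\ref{thm:main} applies to $H'$ as soon as $H_{\C^2}$ is bounded or measurable.

The proof of Theorem~\ref{thm:main} stays within commutative algebras if it starts there. The theorem therefore also holds for functors defined only on classical probability spaces. It holds as well for functors defined only on matrix algebras, provided that $H_{\mM_2}$ is bounded on diagonal states. In that case one replaces $\C^{2n}$ by $\mM_{2n}$ in the definition of $\mC_n$ and uses diagonal states $p,q$; the maps $f,f'$ remain $*$-homomorphisms, since $e\otimes1$ commutes with $1\otimes\mR$. Taking $n=1$, $\mA'=\mM_2$, and $\la'=\la$ shows that every defect at weight $\la$ is within $2\theta(\la)$ of the defect of $H_{\mM_2}$ at the two diagonal pure states. This replaces Lemma~\ref{lem:bounded}.
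\end{remark}

\begin{remark}[Comparison with earlier characterizations and stability theorems]
Characterizing entropy by a grouping rule goes back to Shannon~\cite{Sh} and Faddeev~\cite{Fa}, and Shannon's proof already evaluates a large uniform distribution by grouping it in different ways. Lee replaced continuity by measurability~\cite{Le}, and Diderrich replaced it by boundedness~\cite{Di}. For $\theta=0$, our weakening of the continuity axiom could also be derived from their results. Quantum characterizations by exact axioms were given by Ochs~\cite{Oc} and Thirring~\cite{Th}.

Among the categorical results, the closest to ours is that of Parzygnat~\cite{Pa}, from whom we take the setting and the notion of orthogonal affinity. Nakahira~\cite{Na} works with functors on all quantum channels. He assumes continuity, convex linearity, and a positivity condition for channels that preserve purity, and then reduces to BFL. Li~\cite{Li} removes continuity in the classical case by describing Shannon entropy as a universal monoidal natural transformation. All of these are exact statements.

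Stability has been studied for the fundamental equation of information, whose approximate form is~\eqref{eq:three}. For its analogues of degree $\alpha\ne1$, stability was proved by Maksa and Gselmann, together with estimates for recursive information measures that grow with the number of outcomes; see the survey~\cite{Gs}. The constants there diverge as $\alpha\to1$. The survey records the Shannon case as a question of Sz\'ekelyhidi, with a partial result by Morando~\cite{Mo}. We neither use nor prove the stability of that equation. Our hypothesis is stronger than~\eqref{eq:three}, since one tolerance is imposed on all algebras. This uniformity is what allows Lemma~\ref{lem:key} to be used, and it leads to errors that are optimal and independent of the dimension.
\end{remark}

\end{document}
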